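# A SHARP EXCHANGE RATE BETWEEN GAMBLING AND DIVISIBILITY IN AN ASSET SALE

Claude

*Autonomous unpublished manuscript*

A risk-averse agent who owns an indivisible asset, and may choose when to sell it, can profit from fair gambles. In this article we ask how far such gambles can replace the right to sell the asset in pieces.

Suppose that the agent has positive cash, and that the price is an exponential Brownian motion whose drift $\mu$ and volatility $\sigma$ satisfy $\gamma=2\mu/\sigma^2\in(0,1)$. For every increasing concave utility, one indivisible unit together with fair gambles is worth at least $1-\gamma$ perfectly divisible units. This constant is best possible, and without gambles no positive constant will do. We find the best constant for every finite collection of lots. For $N$ unit lots it is $N-\frac{\gamma}{2}\ln N+O(1)$.

For an arbitrary nonnegative càdlàg price, gambles secure at least half of the utility gain available from a divisible unit. This is also sharp. For $N$ equal lots the sharp fraction is the constant of the $N$-unit ex ante prophet inequality.

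**1. Introduction.** Henderson and Hobson [5] solved the problem of an agent with power utility who chooses when to sell an asset and may meanwhile take fair gambles uncorrelated with its price. For some parameters she gambles, and they name the indivisibility of the asset as one of the causes. This suggests a quantitative question. *How many units of a perfectly divisible asset is an indivisible asset worth to an owner who can gamble?*

The answer has three notable features. First, there is a guarantee which does not depend on the utility. In the nondegenerate range $0<\gamma<1$ of the model in [5], one unit is worth at least $1-\gamma$ divisible units, whereas without gambling there is no positive guarantee. Second, the best guarantee can be calculated for any collection of lots, so that we can also find the best way to cut an asset into $N$ pieces. Third, a sharp comparison in terms of utility gains survives when the price model is dropped altogether.

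The mechanism is a raffle. An agent who wants to raise a small sum $\delta$ from a lot worth $z$ takes a fair bet which pays $\delta-z$ with probability $\delta/z$ and $\delta$ otherwise. If she loses, she sells the lot. Either way her cash rises by exactly $\delta$, as it would after a partial sale. Only her remaining holding is random.

That indivisibilities can make lotteries attractive goes back at least to Ng [11], and Bell [2] studied side bets made before a discrete decision. The model of [5] is developed further in [8]. The closest later work is that of Fabre, Royer and Touzi [4]. For one lot, a general utility and a diffusion price, they identify the value as the limit of a sequence of concave envelopes taken in alternate variables. For exponential Brownian motion we obtain sharp explicit bounds on this value, and an integral test for its finiteness. Divisible sales without gambling are treated in [6, 7]. Xu and Zhou [12] and Carr and Sturm [3] approach a single sale through the law of its proceeds, and we take the same viewpoint. We are not aware of an earlier lower bound for the gambling problem in terms of the divisible one.

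Section 2 formulates the problems and states the results. Section 3 treats the divisible asset. In Section 4 we imitate a divisible seller by gambling, and in Section 5 we show that the imitation cannot be improved. Section 6 covers general prices, and Section 7 contains further remarks.

**2. Asset sales with lots and gambles.**

2.1. *Problem definition.* Except in Theorem 6 and Section 6, the price solves

$$dY_t=Y_t\left(\sigma\,dB_t+\tfrac12\gamma\sigma^2\,dt\right),\qquad Y_0=y>0,\qquad 0<\gamma<1,$$

with $\sigma>0$. Put $q=1-\gamma$ and $p=1/q$. Let $(\mathcal G_t)$ be the augmented filtration of $B$, and let $\overline Y_t=\max_{s\le t}Y_s$. The martingale $Y^q$ tends to zero, and $\mathbb P(\overline Y_\infty\ge z)=(y/z)^q$ for $z\ge y$.

A *utility* is a nondecreasing concave function $U:(0,\infty)\to\mathbb R$, extended by $U(0)=U(0+)$. We write $U'$ for its right derivative. Throughout, the agent has initial cash $x>0$.

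The agent owns indivisible lots of sizes $0<\theta_1\le\dots\le\theta_N$, with total $|\theta|$. As in [5], she may choose any filtration $(\mathcal F_t)$ in which $B$ is a Brownian motion. A strategy consists of:

- sale times $\tau_1,\dots,\tau_N$, which are stopping times, possibly infinite and in any order;
- a càdlàg martingale $X$, stopped at $\tau=\max_i\tau_i$, with $\mathbb E[X_0]=x$ and $[X,Y]\equiv0$.

The set of unsold lots is $S_t=\{i:\tau_i>t\}$, and her cash is $C_t=X_t+\sum_{i\notin S_t}\theta_iY_{\tau_i}$. She must remain solvent:

$$C_t+Y_t\sum_{i\in S_t}\theta_i\ge0.\tag{1}$$

By (1), $X_t\ge-|\theta|\overline Y_t$. Stopping when $Y$ reaches a high level shows that $X$ converges almost surely. Hence the terminal wealth $W=\lim_tC_t\ge0$ exists. Define

$$V^g(\theta)=\sup\mathbb E[U(W)],$$

where an expectation with infinite negative part is read as $-\infty$. Let $V^n(\theta)$ be the same supremum with $X\equiv x$. For one unit lot and power utility these are the two problems of [5].

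The owner of $a$ divisible units does not gamble. She chooses her cumulative sales $\Theta$, a right-continuous nondecreasing $(\mathcal G_t)$-adapted process with $\Theta_{0-}=0$ and $\Theta_\infty\le a$. Her revenue and value are

$$G=\int_{[0,\infty)}Y_t\,d\Theta_t,\qquad V^d(a)=\sup_\Theta\mathbb E[U(x+G)].$$

The dependence of the values on $x$, $y$ and $U$ is suppressed.

2.2. *Main results.*

DEFINITION 1. Set $a_0=0$, and let $a_k$ be the unique positive solution of

$$a_k^q-q\theta_ka_k^{q-1}=a_{k-1}^q,\qquad k=1,\dots,N.\tag{2}$$

The *divisible equivalent* of the lots is $A(\theta)=a_N$.

For $0<R<1$ write $U_R(w)=w^{1-R}/(1-R)$.

THEOREM 2. *Fix $0<\gamma<1$, $x,y>0$ and the lots $\theta$.*

(i) *For every utility,*

$$V^d(A(\theta))\le V^g(\theta)\le V^d(|\theta|).\tag{3}$$

(ii) *Both quantities are best possible. If $a>A(\theta)$, then $V^g(\theta)<V^d(a)$ for $U=U_R$ and all $R>\gamma$ close enough to $\gamma$. If $a<|\theta|$, then $V^d(a)<V^g(\theta)$ for some utility.*

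(iii) *Gambling is essential. For every $a>0$ we have $V^n(\theta)<V^d(a)$ for $U=U_R$ and all $R>\gamma$ close enough to $\gamma$.*

COROLLARY 3. *Fix $0<\gamma<1$.*

(i) *One unit lot has divisible equivalent $1-\gamma$.*

(ii) *For $N$ unit lots the divisible equivalent is $N-\frac\gamma2\ln N+O(1)$.*

(iii) *Let $A_N^*$ be the largest divisible equivalent of $N$ lots of total size one. Then*

$$A_1^*=q,\qquad A_N^*=\frac{q}{1-\gamma(A_{N-1}^*)^{q/\gamma}},\qquad 1-A_N^*\sim\frac{2\gamma}{N}.$$

Thus equal lots are suboptimal even in order of magnitude: the fraction lost is of order $(\ln N)/N$ instead of $1/N$. When $\gamma=1/2$ the best sizes are in the proportions $1:2:\dots:N$, and $A_N^*=N/(N+1)$.

COROLLARY 4. *In the setting of Theorem 2, $V^g(\theta)$ is finite if and only if*

$$I=\int_x^\infty U'(w)^{1/\gamma}\,dw<\infty.$$

*Moreover, for every utility,*

$$V^g(\theta)-U(x)\ge\left(\frac{A(\theta)}{|\theta|}\right)^{q}\{V^d(|\theta|)-U(x)\}.\tag{4}$$

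*The constant in (4) is best possible. Its minimum over $\theta$ and $\gamma$ is $e^{-1/e}=0.692\ldots$, attained by a single lot with $\gamma=1-1/e$.*

The result for general prices involves a constant from online allocation.

DEFINITION 5. Let $\beta_1,\dots,\beta_n$ be independent Bernoulli variables with means $\pi_j\in(0,1]$, where $\sum\pi_j\le N$. A *rule* is a sequence $\chi_j=\chi_j(\beta_1,\dots,\beta_{j-1})\in\{0,1\}$ with $\sum\chi_j\beta_j\le N$. Define

$$\alpha_N=\inf\ \max_{\chi}\frac{\sum_j\pi_jd_j\,\mathbb P(\chi_j=1)}{\sum_j\pi_jd_j},\tag{5}$$

where the infimum is over $n$, the $\pi_j$, and rewards $d_j\ge0$, not all zero.

This is the constant of the $N$-unit ex ante prophet inequality. Alaei [1] proved that $\alpha_N\ge1-(N+3)^{-1/2}$. Jiang, Ma and Zhang [9] determined it for every $N$. In particular $\alpha_1=1/2$, $\alpha_2\approx0.6148$ and $\alpha_3\approx0.6741$. Our proofs use only (5).

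THEOREM 6. *Let the price be any nonnegative càdlàg adapted process, and let gambles be fair conditionally on the whole market history, as specified in Section 6. For $N$ unit lots, every utility and every $x>0$,*

$$V^g(1,\dots,1)-U(x)\ge\alpha_N\{V^d(N)-U(x)\}.$$

*No larger constant is valid for all such prices and utilities.*

**3. The solution for a divisible asset.** The threshold form of the solution is due to Henderson and Hobson [7]. We give a short derivation in terms of laws, which is the form needed later. For a law $\nu$ on $[0,\infty)$ put

$$\rho(\nu)=\int_0^\infty\nu((w,\infty))^p\,dw,$$

and use the same symbol for a random variable with this law. Adding a nonnegative constant to the variable adds that constant to $\rho$.

LEMMA 7. *A law $\nu$ on $[0,\infty)$ is the law of a revenue from $a$ divisible units if and only if $\rho(\nu)\le ay$.*

PROOF. Let $\|\cdot\|$ be the norm of $L^p(0,\infty)$. Suppose first that sales occur only at fixed times $0=t_0<\dots<t_n$. Let $b_j$ be the holding before the sale at $t_j$, and let $G_j$ be the revenue from the sales at $t_j,\dots,t_n$. We claim that

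$$\|\mathbb P(G_j>\cdot\mid\mathcal G_{t_j})\|^p\le b_jY_{t_j}.$$

This is clear for $j=n$. Assume it for $j+1$. Since $b_{j+1}$ is $\mathcal G_{t_j}$-measurable, Minkowski's inequality gives

$$\|\mathbb P(G_{j+1}>\cdot\mid\mathcal G_{t_j})\|\le\mathbb E[(b_{j+1}Y_{t_{j+1}})^q\mid\mathcal G_{t_j}]=(b_{j+1}Y_{t_j})^q.$$

Adding the known amount $(b_j-b_{j+1})Y_{t_j}$ proves the claim for $j$. The case $j=0$ is $\rho(G)\le ay$.

For general $\Theta$, postpone each sale to the next point of the grid $2^{-n}\mathbb Z$ and discard sales after time $n$. The paths of $Y$ are bounded and continuous, so the resulting revenues $G^{(n)}$ converge to $G$. Then $\mathbb P(G>w)\le\liminf\mathbb P(G^{(n)}>w)$, and Fatou's lemma gives $\rho(G)\le ay$.

Conversely, let $h(w)=\nu((w,\infty))$ and $z(w)=yh(w)^{-p}$, and set

$$\Theta_t=\int_0^\infty\mathbf 1_{\{z(w)\le\overline Y_t\}}\frac{dw}{z(w)}.$$

At most $\rho(\nu)/y$ units are sold. The revenue is the length of $\{w:h(w)\ge(y/\overline Y_\infty)^q\}$. This has law $\nu$, because $(y/\overline Y_\infty)^q$ is uniform. □

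PROPOSITION 8. (i) *We have $V^d(a)\le U(x)+(ay)^qI^\gamma$ for $a>0$. Equality holds if $ayU'(x)^{1/\gamma}\le I$, and in particular if $I=\infty$.*

(ii) *For $0<\lambda\le1$, $V^d(\lambda a)-U(x)\ge\lambda^q\{V^d(a)-U(x)\}$.*

PROOF. By Lemma 7, $V^d(a)-U(x)$ is the supremum of $\int_0^\infty U'(x+w)h(w)\,dw$ over tail functions $h$ with $\int h^p\le ay$. Hölder's inequality gives the bound. If $0<I<\infty$, equality holds for

$$h(w)=(ay/I)^qU'(x+w)^{q/\gamma},$$

which is a tail function under the stated condition. The case $I=0$ is trivial. If $I=\infty$, apply this construction to $U(\cdot\wedge M)$ and let $M\to\infty$. For (ii), replace $h$ by $\lambda^qh$. □

The upper bound in (3) is a form of Jensen's inequality.

PROPOSITION 9. *Every admissible $X$ satisfies*

$$\mathbb E[X_0\mid\mathcal G_\infty]=x,\qquad X\text{ is an }(\mathcal F_t\vee\mathcal G_\infty)\text{-martingale}.\tag{6}$$

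*Furthermore, $V^g(\theta)\le V^d(|\theta|)$.*

PROOF. Let $H$ be bounded and $\mathcal G_\infty$-measurable. Then $H_t=\mathbb E[H\mid\mathcal F_t]$ is a constant plus a stochastic integral against $B$. Since $[X,B]=0$, the product $X_tH_t$ is a local martingale. It is a martingale, because $X$ is one and $H$ is bounded. This gives (6).

Conditional Fatou, applied to $X_t+|\theta|\overline Y_\infty\ge0$, yields $\mathbb E[X_\infty\mid\mathcal G_\infty]\le x$. Using a regular conditional law, set $\Theta_t=\sum_i\theta_i\mathbb P(\tau_i\le t\mid\mathcal G_\infty)$. This is $(\mathcal G_t)$-adapted, since $\mathcal F_t$ is independent of the later increments of $B$. Its revenue satisfies $\mathbb E[W\mid\mathcal G_\infty]\le x+G$. Hence $\mathbb E[U(W)]\le\mathbb E[U(x+G)]$. □

**4. Imitation of a divisible sale by gambling.**

4.1. *Finite plans.* In the *state* $(k,c,z)$ the agent holds lots $1,\dots,k$, her cash is $c\in\mathbb R$, and the price is $z>0$. A *plan* is a finite tree of moves, ending in states with $k=0$. There are three kinds of move.

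- *Sell* lot $k$, and pass to $(k-1,c+\theta_kz,z)$.
- *Bet:* use an independent coin to replace $c$ by a two-valued variable with mean $c$.
- *Wait* for a price $z'>z$. With probability $(z/z')^q$ the state becomes $(k,c,z')$. Otherwise that price is never reached, and terminal wealth is $c$.

The initial cash plus the gains from the bets is a bounded martingale $X$ which moves only by finitely many jumps, so $[X,Y]=0$. If terminal wealth is almost surely nonnegative, then cash is nonnegative during every wait, because every wait may fail. Bets and sales take no time, so (1) holds and the plan is admissible.

Say that a state *covers* $\nu$ if some plan from it has a terminal wealth which stochastically dominates $\nu$. Increasing the cash preserves this property.

PROPOSITION 10. *Let $\nu$ have finite support in $[0,\infty)$, with smallest point $w$. If $c\le w$ and $\rho(\nu)\le c+a_kz$, then $(k,c,z)$ covers $\nu$.*

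PROOF. With $v_k=a_k^q$, equation (2) reads

$$\theta_k=pv_k^{p-1}(v_k-v_{k-1}).\tag{7}$$

Since $a_k-a_{k-1}=v_k^p-v_{k-1}^p$ and $p>1$, it follows that

$$q\theta_k\le a_k-a_{k-1}\le\theta_k.\tag{8}$$

We use induction on $k$ and, for fixed $k$, on the size of the support. If $k=0$, then $w\le\rho(\nu)\le c\le w$, so $\nu$ is the point mass $\delta_c$. If $\nu=\delta_w$, then selling everything suffices, by (8).

Otherwise let $\nu'$ be $\nu$ conditioned on $(w,\infty)$, and put

$$\ell=\rho(\nu')-w>0,\qquad\nu_m=(1-m)\delta_w+m\nu'\quad(0\le m\le1).$$

Then $\rho(\nu_m)=w+m^p\ell$, and $\nu=\nu_\lambda$ for some $\lambda\in(0,1)$. Write

$$u=c-w\le0,\qquad t=\theta_kz,\qquad g(v)=\left(\frac{v+a_kz}{\ell}\right)^q.$$

The hypothesis says that $u>-a_kz$ and $\lambda\le g(u)$.

*Case 1: $u\le-t$.* Sell lot $k$. The new cash is at most $w$, and $c+t+a_{k-1}z\ge c+a_kz$ by (8). The induction on $k$ applies.

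*Case 2: $u+a_kz\ge\ell$.* Then $\rho(\nu')\le c+a_kz$. By induction on the support the state covers $\nu'$, and hence $\nu$.

*Case 3: $u>-t$ and $u+a_kz<\ell$.* Put $m_0=(a_{k-1}z/\ell)^q$. If $m_0\ge1$, then $(k-1,w,z)$ covers $\nu'$. Selling lot $k$ leaves more cash than $w$, so we are done. Suppose that $m_0<1$. By a sale and the induction on $k$,

$$(k,w-t,z)\text{ covers }\nu_{m_0}.\tag{9}$$

Let $u_1=\min\{0,\ell-a_kz\}$, so that $u\le u_1\le0$. We claim that

$$(k,w+u_1,z)\text{ covers }\nu_{g(u_1)}.\tag{10}$$

If $a_kz\ge\ell$, then $g(u_1)=1$, and (10) is the induction hypothesis for $\nu'$. If $a_kz<\ell$, then $u_1=0$. The same hypothesis shows that $(k,w,\ell/a_k)$ covers $\nu'$. A wait for the price $\ell/a_k$ succeeds with probability $g(0)$ and otherwise leaves wealth $w$. This proves (10).

Now bet between the cash levels in (9) and (10). The state $(k,c,z)$ then covers $\nu_m$, where

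$$m=m_0+\frac{u+t}{u_1+t}\{g(u_1)-m_0\}.$$

It remains to show that $m\ge g(u)$. This holds if $(g(v)-m_0)/(v+t)$ is nondecreasing on $[u,0]$. Its derivative has the sign of

$$D(v)=(v+t)g'(v)-g(v)+m_0.$$

We have $D'(v)=(v+t)g''(v)<0$, and by (2),

$$D(0)=(z/\ell)^q\{q\theta_ka_k^{q-1}-a_k^q+a_{k-1}^q\}=0.$$

Hence $D\ge0$ on $[u,0]$. □

PROOF OF THEOREM 2(i). Let $G$ be a revenue from $A(\theta)$ divisible units, and choose finitely valued variables $0\le G_n\uparrow G$. By Lemma 7, $\rho(x+G_n)\le x+A(\theta)y$. Proposition 10 gives $V^g(\theta)\ge\mathbb E[U(x+G_n)]$, and monotone convergence gives the lower bound. The upper bound is Proposition 9. □

4.2. *The choice of lots.* The plans above dispose of the largest lot first. For $S\subseteq\{1,\dots,N\}$ let $A(S)$ be the divisible equivalent of the lots in $S$, with $A(\varnothing)=0$.

LEMMA 11. *No reordering of the lots in (2) gives a final value larger than $A(\theta)$. Consequently, for every $i\in S$,*

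$$A(S)^q-A(S\setminus\{i\})^q\ge q\theta_iA(S)^{q-1}.\tag{11}$$

PROOF. Put $\phi(v)=qv^{1-p}$ and $\psi_t(v)=v-t\phi(v)$. For $t>0$ the map $\psi_t$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and (2) says that $v_k=\psi_{\theta_k}^{-1}(v_{k-1})$.

Suppose that a size $t$ is immediately followed by a size $s<t$, and that these two steps lead from $v_*\ge0$ to $v$. Then $\psi_t(v)>\psi_t(\psi_s(v))=v_*$, and

$$\psi_s(\psi_t(v))=v-(s+t)\phi(v)-st\,\frac{\phi(v-t\phi(v))-\phi(v)}{t}.$$

The last fraction is nondecreasing in $t$, since $\phi$ is convex. Comparison with the same formula with $s$ and $t$ exchanged gives $\psi_s(\psi_t(v))\le v_*$, that is, $v\le\psi_t^{-1}(\psi_s^{-1}(v_*))$. Exchanging the two sizes therefore does not lower the final value, and the increasing order is best.

For (11), order $S\setminus\{i\}$ increasingly and put $i$ last. This gives $\psi_{\theta_i}^{-1}(A(S\setminus\{i\})^q)\le A(S)^q$. □

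PROOF OF COROLLARY 3. Part (i) is immediate. For unit lots, $a_{k-1}=a_k(1-q/a_k)^p$, and $a_k\ge qk$ by (8). Hence

$$a_k-a_{k-1}=1-\frac{\gamma}{2a_k}+O(k^{-2}).$$

Summation gives $a_k=k+O(\ln k)$. Thus $1/a_k-1/k$ is summable, and a second summation proves (ii).

For (iii), note that $A$ is homogeneous of degree one. By (7) and Lemma 11, $m_N=1/A_N^*$ is the minimum of $\sum_kpv_k^{p-1}(v_k-v_{k-1})$ over $0=v_0<\dots<v_N=1$. This is an upper Riemann sum for $\int_0^1pv^{p-1}dv=1$. We have $m_1=p$, and scaling by $v=v_{N-1}$ gives

$$m_N=\min_{0<v<1}\{p(1-v)+m_{N-1}v^p\}=p-(p-1)m_{N-1}^{-q/\gamma},$$

with minimizer $v=m_{N-1}^{-q/\gamma}$. This is the stated recursion. The positive numbers $e_N=m_N-1$ satisfy

$$e_N=\frac\gamma q\left\{1-(1+e_{N-1})^{-q/\gamma}\right\}.$$

By strict concavity this map lies below the identity on $(0,\infty)$, so $e_N\downarrow0$. Expanding, $e_N=e_{N-1}-e_{N-1}^2/(2\gamma)+O(e_{N-1}^3)$. Therefore $1/e_N-1/e_{N-1}\to1/(2\gamma)$, and $e_N\sim2\gamma/N$. □

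**5. Optimality of the exchange rate.** We now bound the value of every gambling strategy, with lots sold in any order. Fix $R\in(\gamma,1)$, take $U=U_R$, and put

$$r=1-R,\qquad\varepsilon=R-\gamma=q-r,\qquad\kappa=\gamma/\varepsilon.$$

Then $I=\kappa x^{1-R/\gamma}$, and Proposition 8 gives

$$V^d(a)=\frac{x^r}{r}+\kappa^\gamma(ay)^qx^{-\varepsilon}\qquad\text{for }ay\le\kappa x.\tag{12}$$

We continue this formula down to its point of inflection in $x$, and linearly beyond that point. The construction is modeled on the value function in [5], Section 4.3, and on Lemma 12 of that paper.

Define $u_0$ and $\Lambda$ by

$$(\kappa u_0)^q=\frac{\gamma(1+\varepsilon)}{R},\qquad\Lambda=\frac1q(\kappa u_0)^{-\gamma}\left(\frac{q}{1+\varepsilon}\right)^{\gamma/R}.$$

Note that $\kappa u_0<1$. As $R\downarrow\gamma$ we have $\kappa\to\infty$ and $\Lambda\to1$.

For $u\ge u_0$ let $f(u)=u^r/r+\kappa^\gamma u^{-\varepsilon}$. On this range

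$$f'(u)=u^{-R}\{1-\gamma(\kappa u)^{-q}\},\qquad f''(u)=-Ru^{-R-1}\{1-(u_0/u)^q\}.$$

Extend $f$ to $u<u_0$ by its tangent at $u_0$. The result is an increasing concave $C^2$ function on $\mathbb R$, with greatest slope $f'(u_0)=u_0^{-R}q/(1+\varepsilon)$. Put $F(c,s)=s^rf(c/s)$ for $s>0$. Let $F(c,0)=U(c)$ for $c\ge0$, and $F(c,0)=-\infty$ otherwise. Thus

$$F(c,s)=\frac{c^r}{r}+\kappa^\gamma s^qc^{-\varepsilon}\qquad\text{for }c\ge u_0s,\ c>0.\tag{13}$$

LEMMA 12. (i) *For $s>0$, $s^2F_{ss}+\gamma sF_s\le0$.*

(ii) *Suppose that $0\le b<a$, $t>0$ and $a^q-b^q\ge\Lambda qta^{q-1}$. Then $F(c,a)\ge F(c+t,b)$ for all $c\in\mathbb R$.*

PROOF. (i) The operator sends $s^m$ to $m(m-q)s^m$, so it annihilates (13). For $c\le u_0s$ we have $F=f(0)s^r+f'(u_0)cs^{-R}$, whose image is

$$s^r\{r(r-q)f(0)+R(R+q)f'(u_0)c/s\}.$$

The bracket is increasing in $c/s$. It vanishes at $c/s=u_0$, because $F$ is $C^2$.

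(ii) Let $\lambda=F_c(c,a)$. Then

$$0<\lambda\le\lambda_0:=F_c(u_0a,a)=(u_0a)^{-R}\frac{q}{1+\varepsilon}.$$

By (13), $F_c(\xi,b)=\xi^{-R}-\varepsilon\kappa^\gamma b^q\xi^{-1-\varepsilon}$ for $\xi\ge u_0a$. This is at least $\lambda_0$ at $\xi=u_0a$, and it tends to zero at infinity. Choose $\xi\ge u_0a$ with $F_c(\xi,b)=\lambda$. Then $\xi^{-R}\ge\lambda$, so $\xi^{-\varepsilon}\ge\lambda^{1-\gamma/R}\ge\lambda\lambda_0^{-\gamma/R}$. By the definition of $\Lambda$,

$$F(\xi,a)-F(\xi,b)=\kappa^\gamma\xi^{-\varepsilon}(a^q-b^q)\ge\lambda t\,\Lambda q\,\kappa^\gamma a^{-\gamma}\lambda_0^{-\gamma/R}=\lambda t.$$

Using concavity in the first and last steps,

$$F(c,a)\ge F(\xi,a)+\lambda(c-\xi)\ge F(\xi,b)+\lambda(c+t-\xi)\ge F(c+t,b).\qquad\square$$

PROPOSITION 13. *Let $U=U_R$ with $\gamma<R<1$. If $\Lambda A(\theta)y\le\kappa x$, then $V^g(\theta)\le V^d(\Lambda A(\theta))$.*

PROOF. Put $H_S(c,z)=F(c,\Lambda A(S)z)$, and write $H$ for $H_{\{1,\dots,N\}}$. By (11) and Lemma 12(ii),

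$$H_S(c,z)\ge H_{S\setminus\{i\}}(c+\theta_iz,z)\qquad(i\in S).\tag{14}$$

Fix a strategy and let $Z_t=H_{S_t}(C_t,Y_t)$. Repeated use of (14), together with (1), gives

$$Z_t\ge U\Big(C_t+Y_t\sum_{i\in S_t}\theta_i\Big)\ge0.\tag{15}$$

Apply Itô's formula between consecutive sale times. There is no cross term, since $[X,Y]=0$. The $dt$ term is nonpositive by Lemma 12(i). The second order and jump corrections from $X$ are nonpositive by concavity in cash. At a sale time, first account for the jump of $X$ and then apply (14). We obtain $Z_t\le H(x,y)+M_t$, where

$$\begin{aligned}M_t={}&\partial_cH(x,y)(X_0-x)+\int_{(0,t\wedge\tau]}\partial_cH_{S_{s-}}(C_{s-},Y_s)\,dX_s\\&+\int_0^{t\wedge\tau}\sigma Y_s\,\partial_zH_{S_{s-}}(C_{s-},Y_s)\,dB_s.\end{aligned}$$

The local martingale $M$ has $\mathbb E[M_0]=0$ and is bounded below by (15). It is therefore a supermartingale. The middle expression in (15) tends to $U(W)$, so Fatou's lemma gives $\mathbb E[U(W)]\le H(x,y)$. Finally, since $\kappa u_0<1$, equations (12) and (13) show that $H(x,y)=V^d(\Lambda A(\theta))$. □

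PROOF OF THEOREM 2(ii) AND (iii). Let $a>A(\theta)$. For $R$ close enough to $\gamma$ we have $\Lambda A(\theta)<a\le\kappa x/y$. Proposition 13 and (12) give $V^g(\theta)<V^d(a)$.

Let $a<|\theta|$ and $U(w)=\min\{w,x+|\theta|y\}$. Immediate sale gives $V^g(\theta)=x+|\theta|y$. Proposition 8 gives $V^d(a)\le x+a^q|\theta|^\gamma y$, which is smaller.

For (iii), note that $w^r$ is subadditive and that $Y^r$ is a supermartingale, since $0<r<q$. Hence $V^n(\theta)\le\{x^r+\sum_i(\theta_iy)^r\}/r$. This stays bounded as $R\downarrow\gamma$, whereas (12) tends to infinity. □

PROOF OF COROLLARY 4. The integral test and (4) follow from (3) and Proposition 8. For $U=U_R$ with $R$ near $\gamma$, Proposition 13 and (12) show that the ratio of the two gains is at most $(\Lambda A(\theta)/|\theta|)^q$. Letting $R\downarrow\gamma$ proves sharpness. By (8), $A(\theta)/|\theta|\ge q$, with equality for one lot, and $q^q$ is least at $q=1/e$. □

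**6. General price processes.** Let $Y$ now be any nonnegative càdlàg process adapted to a market filtration $(\mathcal G_t)$ which satisfies the usual conditions. Define $V^d$ as before, with $U(\infty)=\lim_{w\to\infty}U(w)$.

The gambler holds $N$ unit lots. She may extend the probability space and use a filtration $\mathcal F_t\supseteq\mathcal G_t$, provided that $\mathcal F_t$ and $\mathcal G_\infty$ are conditionally independent given $\mathcal G_t$. Thus she learns nothing extra about future prices. We replace the condition $[X,Y]=0$ by (6), and keep the other requirements. Her terminal wealth is $W=\liminf_tC_t$, and $U=-\infty$ on $(-\infty,0)$.

PROOF OF THEOREM 6. *Lower bound.* Fix a divisible strategy $\Theta$ with revenue $G$. Take an integer $m\ge2$, and in Definition 5 let $n=Nm$ and $\pi_j=1/m$. There are finitely many rules. By (5) and the minimax theorem, some random mixture of them satisfies

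$$\mathbb P(\chi_j=1)\ge\alpha_N\qquad\text{for every }j.$$

This duality step is standard in the theory of contention resolution [9, 10]. Take the mixture and the $\beta_j$ independent of $\mathcal G_\infty$.

Let $T(s)=\inf\{t:\Theta_t\ge s\}$ and $T_j=T(j/m)$. Put $P_j=Y_{T_j}\wedge m$ if $T_j<\infty$, and $P_j=0$ otherwise. Reveal $(\chi_j,\beta_j)$ at time $T_j$, sell a lot at that time if $\chi_j\beta_j=1$, and set

$$X_t=x+\sum_{j:T_j\le t}\chi_jP_j\left(\frac1m-\beta_j\right).$$

This process is bounded and satisfies (6). No bet is made once all lots are sold. Step $j$ raises cash by at least $\chi_jP_j/m$, so the strategy is admissible.

Write $G_j=\sum_{i\le j}P_i/m$. Increments of a concave function are larger at lower wealth, so

$$U(W)-U(x)\ge U\Big(x+\sum_j\chi_jP_j/m\Big)-U(x)\ge\sum_j\chi_j\{U(x+G_j)-U(x+G_{j-1})\}.$$

By independence, $V^g-U(x)\ge\alpha_N\{\mathbb E[U(x+G_n)]-U(x)\}$.

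Now $G=\int_0^{\Theta_\infty}Y_{T(s)}\,ds$. The integrand has one-sided limits on compact subintervals of $[0,\Theta_\infty)$, so it is bounded and Riemann integrable there. Hence $\liminf_{m\to\infty}G_n\ge G$, and Fatou's lemma completes the lower bound.

*Sharpness.* Fix $n$, $\pi_j$ and $d_j$ as in Definition 5. By dynamic programming, the maximal numerator in (5) is $J_1(N)$, where $J_{n+1}\equiv0$, $J_j(0)=0$ and

$$J_j(k)=J_{j+1}(k)+\pi_j\{d_j-\Delta J_{j+1}(k)\}^+,\qquad\Delta J(k)=J(k)-J(k-1).$$

Each $J_j$ is nondecreasing and concave, by induction. Indeed, it is a convex combination of $J_{j+1}$ and $\max\{J_{j+1}(k),d_j+J_{j+1}(k-1)\}$. The increments of the latter are obtained by inserting $d_j$ into the decreasing list of increments of $J_{j+1}$.

For $\delta\in(0,1)$, let $\zeta\in\{0,\dots,n\}$ satisfy $\mathbb P(\zeta\ge j)=\delta^j$ for $0\le j\le n$. Take the price

$$Y_t=\delta^{-2j}\mathbf 1_{\{\zeta\ge j\}}\qquad(j\le t<j+1),$$

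with its natural filtration, and the utility

$$U(w)=\sum_{i=1}^nd_i\delta^{-i}\min\{\pi_i,\delta^{2i}w\}.$$

Then $U(x)=O(\delta)$. The divisible seller can sell $\pi_j$ units at each time $j$, and on $\{\zeta=j\}$ her utility is then at least $\delta^{-j}\pi_jd_j$. Therefore

$$V^d(N)\ge(1-\delta)\sum_j\pi_jd_j.\tag{16}$$

Consider any gambling strategy. Let $\mathcal H_j=\mathcal F_{(j+1)-}$, and let $D_j$ and $K_j$ be the cash and the number of lots held just before time $j+1$. Put $\mathbb Q=\mathbb P(\cdot\mid\zeta=n)$. By conditional independence, $\mathbb P(\cdot\mid\zeta=j)$ agrees with $\mathbb Q$ on $\mathcal H_j$.

Given $\zeta=j$, the price is zero from time $j+1$ onward. By (1) and (6), cash is thereafter a nonnegative martingale with conditional mean $D_j$ given $\mathcal H_j$. Thus $D_j\ge0$, and the inequalities of Jensen and Fatou give

$$\mathbb E[U(W)]\le\sum_{j=0}^n\delta^j\,\mathbb E^{\mathbb Q}[U(D_j)].\tag{17}$$

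Let $L_j=\mathbb E^{\mathbb Q}[K_{j-1}-K_j\mid\mathcal H_{j-1}]$. Since $X$ is a $\mathbb Q$-martingale with mean $x$,

$$\mathbb E^{\mathbb Q}[D_j\mid\mathcal H_{j-1}]=D_{j-1}+\delta^{-2j}L_j,\qquad\mathbb E^{\mathbb Q}[D_j]\le(x+N)\delta^{-2j}.$$

Expand $U$ in (17). A term with $i<j$ is at most $d_i\delta^{j-i}$, and a term with $i>j$ is at most $d_i(x+N)\delta^{i-j}$. Applying conditional Jensen to the terms with $i=j$, we find that

$$\mathbb E[U(W)]\le\sum_{j=1}^nd_j\,\mathbb E^{\mathbb Q}[\min\{\pi_j,L_j\}]+O(\delta),$$

uniformly over strategies.

On $\{K_{j-1}=k\}$ with $k\ge1$, concavity of $J_{j+1}$ gives

$$\begin{aligned}&d_j\min\{\pi_j,L_j\}+\mathbb E^{\mathbb Q}[J_{j+1}(K_j)\mid\mathcal H_{j-1}]\\&\qquad\le J_{j+1}(k)+d_j\min\{\pi_j,L_j\}-L_j\Delta J_{j+1}(k)\le J_j(k).\end{aligned}$$

When $k=0$ the first and last expressions both vanish. Summing over $j$ yields $V^g\le J_1(N)+O(\delta)$. Compare this with (16) and let $\delta\downarrow0$. Any valid constant is at most $J_1(N)/\sum\pi_jd_j$, and taking the infimum in (5) completes the proof. □

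**7. Conclusions and further remarks.**

7.1. *The original strategies as raffles.* The candidate strategies of [5] are indexed by two ratios $\xi<\eta$. When $\xi=\eta-1$, each downward jump of $X$ equals the price of the asset, so the strategy is a continuous raffle. Started from $x=\eta y$, it gives $\mathbb P(W>w)=(x/w)^{q+\eta}$ for $w\ge x$, by the calculation in Proposition 7 of [5]. Hence $\rho(W)=x+(1-\gamma)y$ for every $\eta>0$. Each of these strategies reproduces in law a divisible sale which needs exactly $1-\gamma$ units.

7.2. *The critical power utility.* Propositions 6 and 9 of [5] show that when $R=\gamma<1$ the value is finite without gambling and infinite with it. Corollary 4 explains this jump. Gambling gives an indivisible asset the finiteness criterion of a divisible one, and at $R=\gamma$ the relevant integral is $\int^\infty dw/w$. The test also decides cases between the powers. If $U'(w)=w^{-\gamma}(\ln w)^{-b}$ for large $w$, then the value with gambling is finite exactly when $b>\gamma$.

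7.3. *Concluding remarks.* With $N$ equal lots, the worst-case fraction of the utility gain lost to indivisibility is of order $(\ln N)/N$ for a given exponential Brownian motion with $0<\gamma<1$. Over all price processes it is $1-\alpha_N$, which is of order $N^{-1/2}$ by the bounds recorded in [9]. The examples proving sharpness in Theorem 6 have jumps, and we have not determined the best constant over the diffusion prices considered in [4].
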